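# THE LIMIT OF APPROXIMATE BAYESIAN OPTIMAL DESIGN AT ALMOST EVERY PARAMETER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the large sample limit of chance-constrained Bayesian design under a variational approximation of the posterior. The design space is an arbitrary set, and the constraint need only be measurable in the parameter. The cost is nonnegative and satisfies a uniform measurability condition and, if unbounded, an integrability condition. For mean-field approximations in smooth identifiable parametric models, the optimal value converges almost surely, at prior-almost every parameter, to an essential infimum over the designs. It is consistent exactly when countably many designs suffice to approach the true optimum almost everywhere. In separable metric design spaces we also identify when near-optimal solutions converge. We then characterize the approximate posteriors for which these conclusions hold. For infinite-dimensional linear Gaussian inverse problems, with convergence in probability averaged over the prior, this yields an exact Hilbert–Schmidt criterion for the mean-field approximation.

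## 1 INTRODUCTION

We study the design problem

$$\begin{aligned}\underset{x\in\mathscr X}{\text{minimize}}\quad&\int f(x,\xi)\,\pi_n(d\xi)\\ \text{s.t.}\quad&\pi_n\big(g(x,\xi)\le 0\big)\ge\beta .\end{aligned}\tag{TP}$$

Here $\mathscr X$ is a nonempty set of designs, $f$ is a cost, $g$ is a constraint function and $\beta\in(0,1)$. The measure $\pi_n$ is the posterior on a parameter space $\Theta$, obtained from a prior $\pi$ and $n$ independent observations with law $P_{\xi_0}$. Joint constraints are included by taking $g$ to be their maximum. A decision maker who knew $\xi_0$ would solve the nominal problem

$$V^*(\xi_0):=\inf\{f(x,\xi_0):x\in\mathscr X,\ g(x,\xi_0)\le0\},$$

where $\inf\emptyset=\infty$. We write $\mathscr S^*(\xi_0)$ for its solution set. In practice $\pi_n$ is replaced by a variational Bayes (VB) approximation $q_n$. The question is whether the value $V_n$ and the solutions of the resulting program recover those of the nominal problem.

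The closest earlier result is Theorem 1 of Jaiswal and Honnappa (2020). It asserts convergence in probability for $\Theta\subseteq\mathbb R^k$ and designs in a separable reflexive Banach space. Its proof uses weak compactness of $\mathscr X$, weak continuity in the design, and continuity of $g$ in the parameter. Their Assumption 4.2(3) also places $\xi_0$ in the interior of each set $\{\xi:g(x,\xi)\le0\}$, so the constraint is inactive in the limit. Jaiswal, Honnappa, and Rao (2023) obtain consistency and a rate in probability for finite-dimensional designs and one constraint that is continuous in the design. Wu, Zhu, and Zhou (2018) and Shapiro, Zhou, and Lin (2023) treat Bayesian objectives without posterior chance constraints. These results give sufficient conditions for consistency. They do not identify the limit when the conditions fail.

We show that the limit can be identified without compactness, continuity of $g$ or a constraint qualification. The cost is subject to Assumption 4.1 below. Our results are as follows.

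1. Suppose that $q_n\ll\pi$ and that $q_n(A)\to\mathbb I_A(\xi_0)$ for each Borel set $A$, at almost every $\xi_0$. We call this *setwise consistency*. Then $V_n$ converges to an essential infimum $v(\xi_0)$ that does not depend on $\beta$. In a separable metric space we also compute the limiting distance from the near-optimal solutions to any compact set (Theorem 1). For mean-field VB in smooth identifiable parametric models, the convergence is almost sure.

2. The limit equals $V^*$ almost everywhere if and only if some countable set of designs has the same optimal value as $\mathscr X$ almost everywhere. For jointly measurable problems, this holds exactly when some data-driven rule is asymptotically feasible and optimal (Theorem 2).

3. Setwise consistency is also necessary if these conclusions are to hold for all problems and all $\beta$. For convergence in prior-averaged probability, it amounts to weak consistency together with uniform absolute continuity of the averaged approximations (Theorem 3).

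4. In linear Gaussian inverse problems, again in prior-averaged probability, we obtain an exact criterion for mean-field VB. Among information operators comparable to their diagonal, it gives a sharp threshold on the degree of ill-posedness (Theorem 4).

These statements allow an exceptional set of prior measure zero, which cannot be removed. At a prescribed $\xi_0\in\mathbb R^k$ we give a separate necessary and sufficient condition, assuming asymptotic normality of $q_n$ and uniform convergence of the cost (Theorem 5).

Proving consistency at prior-almost every parameter by martingales is the idea of Doob (1949); Bect, Bachoc, and Ginsbourger (2019) use it for sequential experimental design. The essential infimum is a classical construction (Föllmer and Schied 2016). The transfer of consistency through a Kullback–Leibler (KL) bound follows Ray and Szabó (2022) and Nguyen et al. (2026). Asking that a method succeed whenever any method can is in the spirit of Hanneke (2021). The next section describes two problems to which the results apply.

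## 2 TWO EXAMPLE PROBLEMS

### 2.1 Staffing a Queue

Consider the staffing problem of Jaiswal and Honnappa (2020). The parameter $\xi=(\lambda,\mu)$ holds the arrival and service rates of a Markovian queue. The design $x\in\mathbb N$ is the number of servers, and $f(x,\xi)=x$. The constraint requires stability and a small probability of delay, although any Borel service criterion could be used.

Take a continuous positive prior density on $(0,\infty)^2$ and the mean-field family. Proposition 4.1 and Theorem 1 show that, for almost every $\xi_0$ at which some staffing level is feasible, VB almost surely returns the optimal level for all large $n$.

### 2.2 Linear Inverse Problems

Represent an unknown function by its standardized coefficients under a Gaussian prior (Stuart 2010). Thus $\Theta=\mathbb R^{\mathbb N}$ and $\pi=\mathscr N(0,1)^{\otimes\mathbb N}$. Let $G:\ell^2\to\ell^2$ be injective and Hilbert–Schmidt, so that $G\xi:=\sum_j\xi_jGe_j$ converges $\pi$-almost surely. We observe

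$$X_i=G\xi_0+\eta_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\eta_i$ are independent standard Gaussian sequences. Put

$$H=G^*G,\qquad h_j=H_{jj},\qquad \Lambda=\operatorname{diag}(h_j).$$

The $h_j$ are positive and summable, and their decay measures ill-posedness relative to the prior. The design may be, for instance, a control applied to the unknown field.

Variational methods for such problems are developed by Jia et al. (2021), and Randrianarisoa and Szabó (2023) prove contraction rates for inducing-variable approximations. Theorem 4 shows that weak convergence of $q_n$ to $\delta_{\xi_0}$ does not by itself make the design program consistent.

## 3 THE VARIATIONAL DESIGN PROBLEM

Throughout, $\Theta$ is a Polish space. The observations take values in a standard Borel space and have jointly measurable densities $p_\xi$ with respect to a $\sigma$-finite measure. Hence $\pi_n\ll\pi$. Given a family $\mathscr Q$ of probability measures, VB selects

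$$q_n\in\operatorname{argmin}_{q\in\mathscr Q}\operatorname{KL}(q\|\pi_n).\tag{2}$$

A finite divergence forces $q_n\ll\pi$. Unless stated otherwise, $q_n$ may be any probability measure that depends measurably on the first $n$ observations and satisfies $q_n\ll\pi$. The choice $q_n=\pi_n$ gives (TP).

Write $q(\varphi)=\int\varphi\,dq$, $f_x=f(x,\cdot)$ and $A_x=\{\xi:g(x,\xi)\le0\}$. The approximate program is

$$V_n:=\inf\{q_n(f_x):x\in\mathscr X,\ q_n(A_x)\ge\beta\}.\tag{VTP}$$

Let $V_n(U)$ be the value when $x$ is restricted to $U\subseteq\mathscr X$. For $\varepsilon\ge0$, let

$$\mathscr S_n^\varepsilon:=\{x\in\mathscr X:q_n(A_x)\ge\beta,\ q_n(f_x)\le V_n+\varepsilon\}.$$

The *mean-field family* consists of all product measures. In model (1), put $b_n=G^*\sum_{i\le n}X_i$, which lies in $\ell^2$ almost surely. The posterior and its mean-field approximation are

$$\pi_n=\mathscr N(m_n,\Sigma_n),\qquad q_n=\mathscr N(m_n,D_n),\tag{3}$$

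where $\Sigma_n=(I+nH)^{-1}$, $D_n=(I+n\Lambda)^{-1}$ and $m_n=\Sigma_nb_n$.

The formula for $q_n$ follows as in finite dimensions. Since $d\pi_n/d\pi\in L^2(\pi)$, finiteness of $\operatorname{KL}(q\|\pi_n)$ implies finiteness of $\operatorname{KL}(q\|\pi)$. For such a product measure, with means $a_j$ and variances $s_j$,

$$\operatorname{KL}(q\|\pi_n)=\operatorname{KL}(q\|\pi)-\langle b_n,a\rangle+\frac n2\Big(\langle a,Ha\rangle+\sum_jh_js_j\Big)+\text{const}.$$

The first term is at least $\frac12\sum_j(a_j^2+s_j-1-\log s_j)$, with equality exactly for Gaussian factors. Minimizing over $a$ and $s$ gives (3).

## 4 LARGE SAMPLE LIMIT AND CONSISTENCY OF (VTP)

### 4.1 Definitions and Assumptions

Let $\mathbb P$ be the joint law of $\xi_0\sim\pi$ and the data, with expectation $\mathbb E$. We use three modes of convergence, each of which implies the next:

- **(I)** $P_{\xi_0}$-almost surely, for $\pi$-almost every $\xi_0$;
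- **(II)** in $P_{\xi_0}$-probability, for $\pi$-almost every $\xi_0$;
- **(III)** in $\mathbb P$-probability.

A limit statement holds in mode (II) or (III) if every subsequence has a further subsequence along which it holds almost surely under the relevant law. For random variables this is ordinary convergence in probability. The convention also covers $V_n$, which need not be measurable when $\mathscr X$ is arbitrary. Limits of values are taken in $[0,\infty]$.

**Definition 1** (Setwise consistency) The sequence $(q_n)$ is *setwise consistent* in a given mode if $q_n(A)\to\mathbb I_A(\xi_0)$ in that mode for every Borel set $A$. The exceptional null set may depend on $A$.

Uniform approximation by simple functions then gives $q_n(\varphi)\to\varphi(\xi_0)$ for every bounded Borel function $\varphi$.

We always take $f:\mathscr X\times\Theta\to[0,\infty)$, with each $f_x$ and each $A_x$ Borel. No more is asked of the constraint. On the cost we impose the following.

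**Assumption 4.1.**

1. *For every $\varepsilon>0$ there is a countable Borel partition of $\Theta$ such that, whenever $\xi$ and $\xi'$ lie in the same cell,*
$$\sup_{x\in\mathscr X}\big|f(x,\xi)\wedge\varepsilon^{-1}-f(x,\xi')\wedge\varepsilon^{-1}\big|\le\varepsilon .$$
2. *For each $x$ with $f_x$ unbounded, $q_n(f_x)\to f(x,\xi_0)$ in the mode under consideration.*

Lemma 4.1 gives sufficient conditions for the first part. Under setwise consistency, the second part is an asymptotic uniform integrability condition on one design at a time.

Set $F(x,\xi)=f(x,\xi)$ if $\xi\in A_x$, and $F(x,\xi)=\infty$ otherwise. Then $V^*=\inf_xF(x,\cdot)$.

**Definition 2** (Essential value) For $U\subseteq\mathscr X$, let $\mathscr C_U$ minimize

$$\int\arctan\Big(\inf_{x\in\mathscr C}F(x,\xi)\Big)\pi(d\xi)$$

over countable sets $\mathscr C\subseteq U$. Put $v_U=\inf_{x\in\mathscr C_U}F(x,\cdot)$. The *essential value* is $v:=v_{\mathscr X}$.

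A minimizer exists, because the union of a minimizing sequence is one. Adding a point to $\mathscr C_U$ cannot lower the integral. Therefore

$$v_U\le F(y,\cdot)\quad\pi\text{-almost everywhere, for each }y\in U.\tag{4}$$

It follows that $v_U$ is unique up to null sets, and that $\mathscr C_U$ may be replaced by any larger countable subset of $U$. Clearly $v\ge V^*$.

When $(\mathscr X,d)$ is a separable metric space, we make a particular choice of these sets. Let $\mathscr U$ consist of $\mathscr X$ and all sets $\{x:d(x,K')>r\}$, where $r>0$ is rational and $K'$ is a nonempty finite subset of a fixed countable dense set. The family $\mathscr U$ is countable. Put $\mathscr C=\bigcup_{U\in\mathscr U}\mathscr C_U$, and replace $\mathscr C_U$ by $\mathscr C\cap U$ for each $U\in\mathscr U$. Define

$$\mathscr M^\varepsilon(\xi)=\{x\in\mathscr C:F(x,\xi)\le v(\xi)+\varepsilon\},\qquad \mathbb D(S,K)=\sup_{x\in S}d(x,K),$$

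with $\mathbb D(\emptyset,K)=0$.

**Definition 3** (Well-posedness) The nominal problem is *well posed* at $\xi$ if $V^*(\xi)<\infty$ and every feasible minimizing sequence has a subsequence converging to a point of $\mathscr S^*(\xi)$.

### 4.2 Theoretical Results

We begin by checking that the cost condition covers the usual cases.

**Lemma 4.1.** *Assumption 4.1(1) holds in each of the following cases:*

1. *for each $M$, the family $\{f_x\wedge M:x\in\mathscr X\}$ is equicontinuous at every point of $\Theta$, as it is when $f$ does not depend on $\xi$;*
2. *$\mathscr X$ is compact and metrizable, and $f(\cdot,\xi)$ is continuous for every $\xi$.*

*It is preserved when any nonnegative function of $x$ alone is added to $f$.*

Proof. In the first case, each point has an open neighborhood on which the required bound holds. Take a countable subcover and make its sets disjoint.

In the second case, $\xi\mapsto f(\cdot,\xi)$ maps into the separable space $C(\mathscr X)$. Its distance from a fixed element is a supremum over a countable dense subset of $\mathscr X$, and so is Borel in $\xi$. Cover $C(\mathscr X)$ by countably many balls of radius $\varepsilon/2$, and make their preimages disjoint.

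Finally, for $c\ge0$, the quantity $(f+c)\wedge M=((f\wedge M)+c)\wedge M$ is a 1-Lipschitz function of $f\wedge M$. □

The next lemma is deterministic. Its point is that the single set $\{v_U>t\}$ controls all designs at once, so no uniform convergence of $q_n(A_x)$ is needed.

**Lemma 4.2.** *Let Assumption 4.1(1) hold and fix $U\subseteq\mathscr X$. There is a countable family $\mathscr A_U$ of Borel sets with the following property. Suppose that $\xi_0\in\Theta$ and probability measures $q_n\ll\pi$ satisfy*

$$q_n(A)\to\mathbb I_A(\xi_0)\quad(A\in\mathscr A_U),\qquad q_n(f_x)\to f(x,\xi_0)\quad(x\in\mathscr C_U).\tag{5}$$

*Then $V_n(U)\to v_U(\xi_0)$ for every $\beta\in(0,1)$. Moreover, any $x_n\in U$ with $q_n(A_{x_n})\ge\beta$ satisfy*

$$v_U(\xi_0)\le\liminf_n f(x_n,\xi_0)\le\limsup_n f(x_n,\xi_0)\le\limsup_n q_n(f_{x_n}).\tag{6}$$

Proof. Let $\mathscr A_U$ consist of the sets $A_x$ for $x\in\mathscr C_U$, the sets $\{v_U>t\}$ for rational $t$, and the cells of the partitions in Assumption 4.1(1) for $\varepsilon=1/j$, $j\in\mathbb N$.

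If $x\in\mathscr C_U$ and $\xi_0\in A_x$, then $q_n(A_x)\to1$. Thus $x$ is eventually feasible for (VTP), and $\limsup_nV_n(U)\le f(x,\xi_0)$. Taking the infimum over such $x$ gives $\limsup_nV_n(U)\le v_U(\xi_0)$.

For the lower bounds we may assume $v_U(\xi_0)>0$. Fix a rational $t\in(0,v_U(\xi_0))$ and $\varepsilon=1/j<\min(t,1/t)$. Let $E$ be the cell containing $\xi_0$, and put $B=E\cap\{v_U>t\}$. By (5), $q_n(B)\to1$. Hence $q_n(B)>1-\beta$ for all $n\ge n_0$, for some $n_0$.

Let $n\ge n_0$, and let $x\in U$ be any design with $q_n(A_x)\ge\beta$. Then $q_n(A_x\cap B)>0$, and so $\pi(A_x\cap B)>0$. By (4), some $\xi'\in A_x\cap B$ satisfies

$$f(x,\xi')=F(x,\xi')\ge v_U(\xi')>t.$$

Since $\xi'\in E$ and $\varepsilon^{-1}>t$, we get $f_x\ge t-\varepsilon$ throughout $E$. Consequently

$$f(x,\xi_0)\ge t-\varepsilon,\qquad q_n(f_x)\ge(t-\varepsilon)\,q_n(E).$$

Neither $n_0$ nor these bounds depend on $x$. Let $n\to\infty$, then $\varepsilon\downarrow0$, then $t\uparrow v_U(\xi_0)$. This proves $\liminf_nV_n(U)\ge v_U(\xi_0)$ and the first inequality in (6).

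For any $\varepsilon=1/j$, with $E$ the cell containing $\xi_0$, every design satisfies

$$q_n(f_x)\ge\big(f(x,\xi_0)\wedge\varepsilon^{-1}-\varepsilon\big)\,q_n(E).$$

Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives the last inequality in (6). □

We next verify setwise consistency for VB. We use Doob's theorem in the following form (Doob 1949; Miller 2018): if $\xi\mapsto P_\xi$ is injective, then $\pi_n(\varphi)\to\varphi(\xi_0)$ in mode (I) for every $\varphi\in L^1(\pi)$. The second part below is a standard Laplace estimate. Nguyen et al. (2026) give corresponding KL bounds for Gaussian families.

**Proposition 4.1.** *Suppose that $\xi\mapsto P_\xi$ is injective.*

1. *If $\limsup_n\operatorname{KL}(q_n\|\pi_n)<\infty$ $\mathbb P$-almost surely, then $(q_n)$ is setwise consistent in mode (I).*
2. *This KL condition holds under the following hypotheses.*
   - *The set $\Theta\subseteq\mathbb R^k$ is open, and $\pi$ has a continuous positive density.*
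   - *For almost every $\xi_0$, the log-likelihood is $C^2$ on a ball around $\xi_0$, and its Hessian has a $P_{\xi_0}$-integrable envelope there. At $\xi_0$ the score has mean zero and the expected Hessian is negative definite.*
   - *The family $\mathscr Q$ contains the uniform laws on axis-parallel cubes in $\Theta$, as the mean-field family does, and $q_n$ solves (2) up to a bounded error.*

Proof. Data processing for the partition $\{B,B^c\}$ gives, for any probability measures $q$ and $p$,

$$q(B)\log\frac1{p(B)}\le\operatorname{KL}(q\|p)+\log2.\tag{7}$$

Given $A$, let $B$ be whichever of $A$ and $A^c$ omits $\xi_0$. Doob's theorem gives $\pi_n(B)\to0$, and (7) gives $q_n(B)\to0$. This proves the first part.

For the second part, let $\ell_n(\xi)=\sum_{i\le n}\log p_\xi(X_i)$. By the uniform strong law, there are a closed ball $B\subset\Theta$ centered at $\xi_0$ and constants $0<c<C$ such that, almost surely for large $n$,

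$$cnI\preceq-\nabla^2\ell_n\preceq CnI\quad\text{on }B.$$

Since $\nabla\ell_n(\xi_0)/n\to0$, the maximizer $\hat\xi_n$ of $\ell_n$ on $B$ tends to $\xi_0$. It is therefore eventually a stationary point.

Doob's theorem, applied to a countable base, gives $\pi_n(B)\to1$ almost surely for almost every $\xi_0$. For large $n$ it follows that

$$\int e^{\ell_n}d\pi\le2\int_Be^{\ell_n}d\pi\le C'n^{-k/2}e^{\ell_n(\hat\xi_n)}.$$

On the cube of side $n^{-1/2}$ centered at $\hat\xi_n$, we have $\ell_n\ge\ell_n(\hat\xi_n)-Ck/8$. The posterior density on this cube is thus at least $c'n^{k/2}$, with $c'>0$ independent of $n$. The uniform law on the cube has divergence at most $-\log c'$ from $\pi_n$, which bounds the infimum in (2). □

We can now prove the main result.

**Theorem 1** *Let $(q_n)$ be setwise consistent in one of the modes (I)–(III), and let Assumption 4.1 hold. The following statements hold in that mode, for all $\beta\in(0,1)$.*

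1. *$V_n\to v(\xi_0)$.*
2. *If $v(\xi_0)<\infty$, $\varepsilon_n\to0$ and $x_n\in\mathscr S_n^{\varepsilon_n}$, then $f(x_n,\xi_0)\to v(\xi_0)$.*
3. *If $\mathscr X$ is a separable metric space and $v(\xi_0)<\infty$, then, simultaneously for all nonempty compact $K\subseteq\mathscr X$,*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb D(\mathscr S_n^\varepsilon,K)=\lim_{\varepsilon\downarrow0}\mathbb D(\mathscr M^\varepsilon(\xi_0),K).\tag{8}$$
*In particular, if $v(\xi_0)=V^*(\xi_0)$ and the nominal problem is well posed at $\xi_0$, then $\mathbb D(\mathscr S_n^{\varepsilon_n},\mathscr S^*(\xi_0))\to0$ whenever $\varepsilon_n\to0$.*

Proof. Consider $U=\mathscr X$, or all $U\in\mathscr U$ in the metric case. Then (5) consists of countably many limits, each valid in the given mode. In mode (I) they hold together almost surely. In the other modes, a diagonal argument shows that every subsequence has a further subsequence along which they do. We may therefore work on a path where Lemma 4.2 applies to all these sets $U$. The first two claims follow from that lemma.

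For the third claim, let $\rho$ be the right side of (8). Fix $\varepsilon>0$ and $x\in\mathscr M^{\varepsilon/2}(\xi_0)$. Then $q_n(A_x)\to1$ and $q_n(f_x)\to f(x,\xi_0)\le v(\xi_0)+\varepsilon/2$. Hence $x\in\mathscr S_n^\varepsilon$ for large $n$, and

$$\liminf_n\mathbb D(\mathscr S_n^\varepsilon,K)\ge\mathbb D(\mathscr M^{\varepsilon/2}(\xi_0),K)\ge\rho .$$

For the reverse inequality, assume $\rho<\infty$ and fix $\eta>0$. Choose $\varepsilon>0$ with $\mathbb D(\mathscr M^{2\varepsilon}(\xi_0),K)\le\rho+\eta$. Choose a finite subset $K'$ of the dense set within Hausdorff distance $\eta$ of $K$, and a rational $r\in(\rho+2\eta,\rho+3\eta)$. Put $U=\{x:d(x,K')>r\}$.

Points of $U$ are farther than $\rho+\eta$ from $K$, so $U$ does not meet $\mathscr M^{2\varepsilon}(\xi_0)$. Thus $v_U(\xi_0)\ge v(\xi_0)+2\varepsilon$. By Lemma 4.2, $V_n(U)>V_n+\varepsilon$ for large $n$. For those $n$ the set $\mathscr S_n^\varepsilon$ avoids $U$, and

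$$\mathbb D(\mathscr S_n^\varepsilon,K)\le r+\eta\le\rho+4\eta .$$

This proves (8).

Under well-posedness, $\mathscr S^*(\xi_0)$ is nonempty and compact, and all feasible minimizing sequences approach it. If also $v(\xi_0)=V^*(\xi_0)$, the right side of (8) vanishes for $K=\mathscr S^*(\xi_0)$. □

The second claim concerns the true cost of $x_n$. It does not assert that $x_n$ satisfies the true constraint.

Assumption 4.1(1) cannot simply be dropped. Let $\Theta=\mathbb R$, let the designs be the bounded intervals $J$, and take $A_J=J^c$ and $f_J=\mathbb I_{J^c}$. Then $v=V^*=1$ almost everywhere, while $V_n=\beta$ for every atomless $q_n$.

The limit $v$ can also exceed $V^*$. Suppose each design $x\in\mathbb R$ costs $0$ and is feasible only when $\xi=x$, while one further design costs $1$ and is always feasible. For an atomless prior, $V^*=0$ and $v=1$ almost everywhere. The next theorem shows that no feasible statistical rule can close such a gap. By a *rule* we mean a measurable map $\hat x_n$ from the first $n$ observations to $\mathscr X$.

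**Theorem 2** *Under the hypotheses of Theorem 1, the following are equivalent.*

*(a) $V_n\to V^*(\xi_0)$ in the given mode, for one (equivalently, every) $\beta\in(0,1)$.*

*(b) Some countable $\mathscr X_0\subseteq\mathscr X$ satisfies $\inf_{x\in\mathscr X_0}F(x,\cdot)=V^*$ almost everywhere.*

*Suppose further that $F$ is jointly measurable for some $\sigma$-field on $\mathscr X$. Then every rule satisfies*

$$F(\hat x_n,\xi_0)\ge v(\xi_0)\qquad\mathbb P\text{-almost surely},\tag{9}$$

*and (a) and (b) are equivalent to:*

*(c) Some sequence of rules satisfies $F(\hat x_n,\xi_0)\to V^*(\xi_0)$ in $\mathbb P$-probability.*

Proof. By Theorem 1, (a) says that $v=V^*$ almost everywhere. This gives (b) with $\mathscr X_0=\mathscr C_{\mathscr X}$. Conversely, (4) gives $V^*\le v\le\inf_{x\in\mathscr X_0}F(x,\cdot)$ almost everywhere for each countable $\mathscr X_0$. So (b) implies (a).

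Given the observations, $\hat x_n$ is fixed and $\xi_0$ has law $\pi_n\ll\pi$. By (4), the conditional probability that $F(\hat x_n,\xi_0)<v(\xi_0)$ is zero. This proves (9). Hence (c) implies $V^*\ge v$ almost everywhere, which gives (a).

Finally, assume (b) and list $\mathscr X_0$ as $x_1,x_2,\dots$. For fixed $j$, let $B_i$ be the set of $\xi$ at which $i$ is the first index minimizing $F(x_i,\xi)$ over $i\le j$. Let the rule select the first $x_i$ for which $q_n(B_i)$ is largest. By setwise consistency, with probability tending to one,

$$F(\hat x_n,\xi_0)=\min_{i\le j}F(x_i,\xi_0).$$

The right side decreases to $V^*(\xi_0)$ almost surely as $j\to\infty$. Letting $j$ grow slowly enough with $n$ gives (c). □

Condition (b) is automatic for countable design spaces. For continuous problems it holds at all but countably many constraint levels, without a constraint qualification.

**Corollary 1** *Let $(q_n)$ be setwise consistent and let Assumption 4.1(2) hold, in the same mode. Let $g$ be real valued and Borel in $\xi$, and impose the constraint $g\le b$.*

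1. *Suppose that Assumption 4.1(1) holds, that $\mathscr X$ is a separable metric space, and that $f$ and $g$ are upper semicontinuous in $x$. Then $V_n\to V^*(\xi_0)$ for all but countably many $b\in\mathbb R$. This includes every $b$ for which the constraints $g<b$ and $g\le b$ give the same nominal value almost everywhere.*
2. *Suppose that $\mathscr X$ is a bounded closed convex subset of a separable reflexive Banach space, and that $f$ and $g$ are weakly continuous in $x$. Then the first part applies. For the levels $b$ obtained there, $\mathbb D(\mathscr S_n^{\varepsilon_n},\mathscr S^*(\xi_0))\to0$ in any metric for the weak topology, provided $V^*(\xi_0)<\infty$ and $\varepsilon_n\to0$. The convergence holds in norm where the nominal problem is well posed in norm.*

Proof. Let $\mathscr X_0$ be countable and dense. Write $V_b^*$ for the nominal value at level $b$, and $w_b$ for the nominal value over $\mathscr X_0$. By upper semicontinuity, each set $\{x:f(x,\xi)<t,\ g(x,\xi)<b'\}$ is open, so it meets $\mathscr X_0$ if it is nonempty. Hence

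$$\lim_{b'\downarrow b}w_{b'}\le V_b^*\le w_b\le\inf\{f(x,\cdot):g(x,\cdot)<b\}.$$

The monotone function $b\mapsto\int\arctan w_b\,d\pi$ has at most countably many discontinuities. At every other $b$, the first three terms of the display agree almost everywhere, and Theorem 2 applies. The last inequality gives the statement about strict constraints.

In the second part, the weak topology makes $\mathscr X$ compact and metrizable. Lemma 4.1 supplies Assumption 4.1(1). Compactness and continuity give well-posedness wherever $V^*<\infty$. Now apply Theorem 1(3), with the weak metric or with the norm. □

### 4.3 Criteria for the Approximate Posterior

We now show that setwise consistency is exactly what is required of $q_n$. We also give a test for it that does not involve $\operatorname{KL}(q_n\|\pi_n)$. Define the averaged approximation by $\bar q_n(A)=\mathbb E[q_n(A)]$. For the exact posterior this average is $\pi$.

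**Theorem 3**

1. *In each mode, $(q_n)$ is setwise consistent if and only if $V_n\to V^*(\xi_0)$ for every $\beta\in(0,1)$ and every problem of the form*
$$\mathscr X=\{0,1\},\qquad f(x,\xi)=1-x,\qquad g(x,\xi)=x\operatorname{dist}(\xi,B),$$
*where $B\subseteq\Theta$ is nonempty and closed.*
2. *In mode (III), $(q_n)$ is setwise consistent if and only if $q_n(\varphi)\to\varphi(\xi_0)$ in $\mathbb P$-probability for all bounded continuous $\varphi$, and*
$$\lim_{\delta\downarrow0}\ \sup_n\ \sup_{\pi(A)\le\delta}\bar q_n(A)=0.\tag{10}$$

Proof. In the displayed problem, $V_n=\mathbb I\{q_n(B)<\beta\}$ and $V^*=\mathbb I_{B^c}$. Consistency for all $\beta$, or just for all rational $\beta$, is therefore equivalent to $q_n(B)\to\mathbb I_B(\xi_0)$.

Suppose this holds for all closed sets, and let $A$ be Borel. By regularity of $\pi$, there are closed sets $B_j\subseteq A$ and $B_j'\subseteq A^c$, $j\in\mathbb N$, whose union has full measure. If $\xi_0\in B_j$, then $q_n(A)\ge q_n(B_j)\to1$. If $\xi_0\in B_j'$, then $q_n(A)\le1-q_n(B_j')\to0$. This proves the first part.

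For the second part, setwise consistency gives convergence for bounded $\varphi$. It also gives $\bar q_n(A)\to\pi(A)$ for every Borel $A$. The Vitali–Hahn–Saks theorem states that a setwise convergent sequence of finite measures, each absolutely continuous with respect to $\pi$, is uniformly so (Bogachev 2007, Section 4.6). This is (10).

Conversely, given $A$ and $\delta>0$, regularity and Urysohn's lemma provide a continuous $\varphi:\Theta\to[0,1]$ with $\pi(\varphi\ne\mathbb I_A)\le\delta$. Then

$$\mathbb E|q_n(A)-\mathbb I_A(\xi_0)|\le\bar q_n(\varphi\ne\mathbb I_A)+\mathbb E|q_n(\varphi)-\varphi(\xi_0)|+\delta .$$

Let $n\to\infty$ and then $\delta\downarrow0$. □

This test can be evaluated exactly for the inverse problem of Section 2.2. With $D_n$ and $\Sigma_n$ as in (3), put

$$\kappa_n=\big\|\log(I+D_n-\Sigma_n)\big\|_{\rm HS},\qquad N=\sup_{t>0}\#\{j:t\le h_j\le2t\}.$$

**Theorem 4** *Let $q_n$ be the mean-field approximation in model (1).*

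1. *The sequence $(q_n)$ is setwise consistent in mode (III) if and only if $\sup_n\kappa_n<\infty$.*
2. *If $\sup_n\kappa_n=\infty$, then for each $\eta>0$ there is a two-design problem with the following properties. One design is infeasible with prior probability at least $1-\eta$. For every $\beta$, (VTP) almost surely selects that design infinitely often, although (TP) is consistent in mode (III).*
3. *If $N<\infty$ and $c\Lambda\preceq H\preceq C\Lambda$ for some $0<c\le1\le C$, then $\sup_n\kappa_n\le8NC/c^2$.*
4. *If $(h_j)$ is positive and summable with $N=\infty$, then for each $\rho\in(0,1)$ there is a model with this diagonal, with $(1-\rho)\Lambda\preceq H\preceq(1+\rho)\Lambda$, and with $\sup_n\kappa_n=\infty$.*

Proof. Since $H$ is injective, for each $j$,

$$\mathbb E\int(\xi_j-\xi_{0,j})^2q_n(d\xi)=(\Sigma_n)_{jj}+(D_n)_{jj}\to0.$$

A draw from $q_n$ thus converges to $\xi_0$ in probability in the product topology. The first condition in Theorem 3(2) therefore always holds. The same argument applies to $\pi_n$, whose average is $\pi$, so $(\pi_n)$ is setwise consistent in mode (III).

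Under $\mathbb P$, the posterior mean has law $\mathscr N(0,I-\Sigma_n)$. Hence

$$\bar q_n=\mathscr N(0,T_n),\qquad T_n=I+D_n-\Sigma_n .$$

The operator $T_n-I$ is trace class, and $D_n\preceq T_n\preceq2I$. Write the eigenvalues of $T_n$ as $e^{t_i}$, so that $t_i\le\log2$ and $\sum_it_i^2=\kappa_n^2$. In an eigenbasis, $\pi$ and $\bar q_n$ are equivalent products of one-dimensional Gaussian laws (Bogachev 1998). Their divergence and their Hellinger affinity $\alpha_n$ satisfy

$$\operatorname{KL}(\bar q_n\|\pi)=\frac12\sum_i(e^{t_i}-1-t_i)\le\frac{\kappa_n^2}2,$$

$$\alpha_n=\prod_i\cosh(t_i/2)^{-1/2}\le\big(1+\kappa_n^2/8\big)^{-1/2}.$$

If $\kappa_n$ is bounded, the first estimate and (7) give (10). Theorem 3 then gives setwise consistency.

Suppose instead that $\kappa_n$ is unbounded, and take $\eta<1$ without loss of generality. The sets $B_n=\{d\bar q_n/d\pi>1\}$ satisfy $\pi(B_n)+\bar q_n(B_n^c)\le\alpha_n$. Choose $n_1<n_2<\cdots$ with $\alpha_{n_l}\le\eta2^{-l}$, and put $B=\bigcup_lB_{n_l}$. Then

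$$\pi(B)\le\eta,\qquad\sum_l\mathbb E[q_{n_l}(B^c)]<\infty .$$

Thus $q_{n_l}(B)\to1$ almost surely, and setwise consistency fails. Take $\mathscr X=\{0,1\}$, $f=1-x$, $A_0=\Theta$ and $A_1=B$. At sample size $n_l$, (VTP) selects design $1$ for all large $l$. The program (TP) is consistent by Theorem 2. This proves the first two parts.

For the third part, put $L_n=(I+Cn\Lambda)^{-1}$, $U_n=(I+cn\Lambda)^{-1}$ and $a_j=nh_j$. Inversion reverses the operator order, so both $\Sigma_n$ and $D_n$ lie between $L_n$ and $U_n$. It follows that $T_n\succeq I+D_n-U_n\succeq cI$, because

$$\frac{ca}{1+ca}+\frac1{1+a}\ge\frac{ca+1}{1+a}\ge c\qquad(a\ge0).$$

The operator $D_n-\Sigma_n$ is the difference of $D_n-L_n$ and $\Sigma_n-L_n$, which are positive and bounded above by $U_n-L_n$. Its trace norm is therefore at most

$$2\operatorname{tr}(U_n-L_n)=2\sum_j\frac{(C-c)a_j}{(1+ca_j)(1+Ca_j)}\le\frac{2C}c\sum_j\min(a_j,a_j^{-1})\le\frac{8NC}c .$$

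The last step sums over the intervals $[2^i,2^{i+1}]$, $i\in\mathbb Z$, each of which contains at most $N$ of the $a_j$. Since $|\log s|\le|s-1|/c$ for $s\ge c$, the bound on $\kappa_n$ follows.

For the fourth part, use $N=\infty$ and $h_j\to0$ to choose disjoint index sets $J_l$ of size $2l$ and numbers $t_l\le1$ with $h_j\in[t_l,2t_l]$ for $j\in J_l$. Split each $J_l$ into pairs. Set $H_{ij}=\rho\sqrt{h_ih_j}$ for paired indices, set the other off-diagonal entries to zero, and take $G=H^{1/2}$. The stated operator bounds hold block by block.

Let $n=\lceil1/t_l\rceil$. For a pair $\{i,j\}\subseteq J_l$, we have $a_i,a_j\in[1,4]$, and

$$|(\Sigma_n)_{ij}|=\frac{\rho\sqrt{a_ia_j}}{(1+a_i)(1+a_j)-\rho^2a_ia_j}\ge\frac\rho{25}.$$

As $D_n$ is diagonal, $\|T_n-I\|_{\rm HS}^2\ge2l\rho^2/625$. Since $|\log s|\ge|s-1|/2$ on $(0,2]$, the sequence $\kappa_n$ is unbounded. □

Thus, for a given diagonal, mean-field VB is setwise consistent in mode (III) for all comparable operators $H$ exactly when $N<\infty$. This condition holds for $h_j=e^{-j^s}$ if and only if $s\ge1$, and it fails for polynomial decay. We do not know whether mode (III) can be improved to mode (I) here.

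The positive result covers cases that Proposition 4.1 does not. Take $h_j=2^{-j}$, and pair all the indices with a fixed correlation $\rho\in(0,1)$. Then $N<\infty$, although

$$\operatorname{KL}(q_n\|\pi_n)=-\frac12\sum_{\text{pairs }\{i,j\}}\log\Big(1-\frac{\rho^2a_ia_j}{(1+a_i)(1+a_j)}\Big)\to\infty .$$

### 4.4 A Criterion at a Fixed Parameter

Our last result has no exceptional set. Let $\xi_0$ be an interior point of $\Theta\subseteq\mathbb R^k$. Limits in this subsection are in $P_{\xi_0}$-probability.

**Assumption 4.2.**

1. *There are a positive definite matrix $\Sigma$ and a tight sequence $\Delta_n$ such that $\gamma_n:=\mathscr N(\xi_0+\Delta_n/\sqrt n,\Sigma/n)$ satisfies $e_n:=\sup_A|q_n(A)-\gamma_n(A)|\to0$.*
2. *For each $M$, $\sup_x|q_n(f_x)\wedge M-f(x,\xi_0)\wedge M|\to0$.*

The first part is a variational Bernstein–von Mises property of the kind established by Wang and Blei (2019). Given it, the second part holds if $f$ is bounded and the $f_x$ are equicontinuous at $\xi_0$, or if $f$ does not depend on $\xi$. This two-sided condition on the cost is not among the hypotheses of Jaiswal and Honnappa (2020). The constraint, however, remains an arbitrary measurable one.

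Let $\lambda_r$ be the uniform law on the ball of radius $r$ around $\xi_0$, and define

$$W(r,\delta)=\inf\{f(x,\xi_0):\lambda_r(A_x)\ge\delta\}.$$

This quantity involves neither the likelihood, nor the prior, nor the variational family.

**Theorem 5** *Let Assumption 4.2 hold and let $w\in[0,\infty]$. Then $V_n\to w$ for every $\beta\in(0,1)$ if and only if $\lim_{r\downarrow0}W(r,\delta)=w$ for every $\delta\in(0,1)$.*

Proof. By Assumption 4.2(2), we may replace $V_n$ by

$$\tilde V_n(\beta)=\inf\{f(x,\xi_0):q_n(A_x)\ge\beta\}.$$

Assume that $W(r,\delta)\to w$ for every $\delta$. Fix $\beta$ and $T$, and put $\eta=\min(\beta,1-\beta)/4$. Gaussian tail and density bounds provide $R,L\ge1$ such that, on the event $\{|\Delta_n|\le T,\ e_n\le\eta\}$,

$$q_n(A)\le2\eta+L\lambda_{R/\sqrt n}(A)\quad\text{for all Borel }A.\tag{11}$$

Put $\delta=2\eta/L$. Applying (11) to $A_x$ and to its complement gives

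$$W(R/\sqrt n,\delta)\le\tilde V_n(\beta)\le W(R/\sqrt n,1-\delta).$$

Both bounds tend to $w$. The lower limit of the probability of the event tends to one as $T\to\infty$. Hence $\tilde V_n(\beta)\to w$.

Conversely, fix $\delta$, and choose $T$ with $P_{\xi_0}(|\Delta_n|\le T)\ge3/4$ for all $n$. There is $a\in(0,1]$ such that, on this event, $\gamma_n\ge a\lambda_r$ for all $r\in[1/(2\sqrt n),1/\sqrt n]$. Put $\theta=a\min(\delta,1-\delta)/2$, and suppose also that $e_n\le\theta$.

If $\lambda_r(A_x)\ge\delta$, then $q_n(A_x)\ge a\delta-\theta\ge\theta$. If $q_n(A_x)\ge1-\theta$, then $a\lambda_r(A_x^c)\le2\theta$, so $\lambda_r(A_x)\ge\delta$. For large $n$, with probability at least $1/2$, we therefore have

$$\tilde V_n(\theta)\le W(r,\delta)\le\tilde V_n(1-\theta)$$

for all $r$ in the stated interval. The outer terms tend to $w$ in probability, and $W$ is deterministic. Hence $W(r,\delta)\to w$. □

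Taking $w=V^*(\xi_0)$ gives a necessary and sufficient condition for consistency at $\xi_0$ at all confidence levels. The condition is immediate when every $A_x$ contains a neighborhood of $\xi_0$. It fails at $\xi_0=0$ for the two-design problem with $f=1-x$, $A_0=\mathbb R$ and $A_1=(-\infty,0]$, where $W(r,\delta)=\mathbb I\{\delta>1/2\}$. The null set in Theorem 1 is therefore needed.

Finally, suppose that $\pi$ has a Lebesgue density and that Assumption 4.2(1) holds at almost every $\xi_0$. The bound (11) is available for every $\eta>0$. Together with the Lebesgue density theorem, it shows that $(q_n)$ is setwise consistent in mode (II). Under Assumption 4.1, Theorems 1 and 2 thus apply to every such asymptotically normal approximation.
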